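\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Vrel}{V_{\mathrm{rel}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Gopt}{\mathrm{Gap}_{\mathrm{opt}}}
\newcommand{\Gcut}{\mathrm{Gap}_{\mathrm{cut}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Reoptimization with Variance Cuts Is Nearly Instance-Optimal\\ for Weakly Coupled Markov Decision Processes}
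\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite-horizon weakly coupled Markov decision processes with $N$ arms, policies based on a linear program (LP) come within $O(1/\sqrt N)$ of the LP bound. Faster rates are known under structural assumptions, with constants that depend on the instance. We give a polynomial-time re-solving policy that competes with the optimal policy on \emph{every} instance. Its gap with $N$ arms is at most $1+\theta$ times the gap of the optimal policy with $n$ arms, plus $K/(\beta N)$, for all $n\le N/K$. Here $\beta$ is the smallest budget per arm and $K=(2^TJ\log(2N)/\theta)^{O(1)}$, for horizon $T$ and $J$ resources. The factor $K$ does not depend on the state space, the actions, the transitions or the rewards, and no non-degeneracy, uniqueness or mixing is assumed. It becomes polynomial in $T$ when the transition laws of each arm are comparable. In general, no polynomial-time policy achieves such a guarantee with $K\le 2^{T^{1/9}}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
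\end{abstract}

\section{Introduction}

A weakly coupled Markov decision process (MDP) consists of $N$ small MDPs, called arms, that evolve independently but draw on common resources at every time-step. Exact optimization is intractable \cite{PT}. The standard remedy, which goes back to Whittle \cite{Whittle}, is to impose the budgets only in expectation. This gives a linear program (LP) whose value bounds the reward per arm of every policy. We call the distance from a policy to this bound its \emph{gap}.

Gast, Gaujal and Yan \cite{GGY} study the LP-update policy, which re-solves the LP from the current state at each step. For arms with $d$ states and horizon $T$, they bound its gap by $O(T^2\sqrt{d/N})$ plus a rounding term. They improve this to $O(1/N)$ when the LP is non-degenerate. The first bound ignores the instance. The constant in the second depends on the margins of the LP solution and may be exponential in $T$.

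Neither bound answers the question that one faces with a given model: \emph{if some policy has a small gap, can we find one efficiently?} Plain re-solving does not do so. There are two-state instances on which the optimal gap is at most $1/N$ and the gap of LP-update is of order $1/\sqrt N$ (Section~\ref{sec:example}). The LP sees neither the noise that a plan creates nor the room that it leaves for later corrections.

We show that a suitably modified re-solving policy answers this question for all instances at once. The price is that the optimal policy is evaluated on a smaller population. For fixed $T$ and $J$ the two populations differ by a polylogarithmic factor.

\paragraph{Contributions}
\begin{enumerate}
\item We introduce the \emph{cut-and-update policy}. It strengthens the LP with linear inequalities that we call variance cuts, holds a few arms in reserve, and re-solves a small LP at each step. It runs in time polynomial in the size of the model and in $\log N$. For every instance and every $n\le N/K$ it satisfies
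\begin{equation}\label{eq:main}
\Gcut(N)\le(1+\theta)\,\Gopt(n)+\frac{K}{\beta N},
\end{equation}
with $K=(2^TJ\log(2N)/\theta)^{O(1)}$ (Theorem~\ref{thm:main}). No constant of the instance is hidden in this bound. It therefore covers degenerate and nearly degenerate models, and models with many more states than arms. Any condition that gives the optimal policy a rate $N^{-\alpha}$, $\alpha\le1$, gives the same rate to this one policy, up to the factor $K$.
\item We study the dependence on the horizon. The factor $K$ is polynomial in $T$ when the transition laws of each arm are comparable (Theorem~\ref{thm:poly}). In general it must exceed $2^{T^{1/9}}$ for every polynomial-time policy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). Thus neither the change of population nor an exponential dependence on a power of $T$ can be removed.
\end{enumerate}

\paragraph{Outline}
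Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:policy} defines the policy and derives its guarantee from three propositions. Section~\ref{sec:horizon} treats the horizon, and Section~\ref{sec:conclusion} discusses limitations. The technical proofs are in Appendix~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

The closest line of work bounds the gap of LP-based policies over a finite horizon. Bounds of order $1/\sqrt N$ appear in \cite{BS,BZ,GGY}. Under non-degeneracy, the rate improves to $O(1/N)$ or better for restless bandits \cite{ZF,GGY2} and for more general models \cite{BZ,GGY}. Zhang \cite{Zhang} gives bounds for heterogeneous arms that improve with the degree of non-degeneracy. An average-reward $O(1/N)$ bound under non-degeneracy and local stability is proved in \cite{HZXCW}. These papers give sufficient conditions for a small gap. We use the gap of the optimal policy itself as the benchmark. The model and the re-solving principle are taken from \cite{GGY}, and the expression of the gap through reduced costs is standard in this literature.

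Yan, Wang and Ying \cite{YWY} also compare with the optimal policy. For a fixed restless bandit with a unique LP solution, they come within $\widetilde O(1/N)$ of the optimum by solving a Gaussian multistage stochastic program. Their result and ours are not comparable. Theirs uses the same population on both sides, and its constants depend on the instance. Ours is uniform over instances, allows many actions and resources, and needs only polynomial time.

Comparing an efficient procedure on a larger system with the optimum on a smaller one is known as resource augmentation \cite{Rough}. The theorem of Bulow and Klemperer \cite{BK} is the classical example. We are not aware of an earlier result of this kind for weakly coupled MDPs.

Several of our tools come from elsewhere. We use the barycentric spanners of Awerbuch and Kleinberg \cite{AK} and the volume argument of cutting-plane methods. The repeated removal of unusable plans resembles facial reduction \cite{BW}. Our reserves play the role of safety stocks in queueing networks \cite{Meyn}. Simulated trajectories and groups of arms with different roles are used in \cite{HXCW,HZXCW}. Finally, constraining the variance of an MDP is NP-hard in general \cite{MT}. Our cuts avoid this obstacle by measuring variance against a fixed potential, which makes them linear.

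\section{Model Description}\label{sec:model}

\subsection{Weakly coupled MDPs}

Each arm has a finite state space of size $d$ and a finite action space that contains a passive action $0$. At each time $t\in\{0,\dots,T-1\}$, an arm in state $s$ that takes action $a$ earns $r^a_s\in[0,1]$ and consumes $D(s,a)\in[0,1]^J$, where $D(s,0)=0$. It then moves to $s'$ with probability $P^a_{s,s'}$, independently of the other arms. With $N$ arms, the total consumption of resource $j$ may not exceed $Nb_j$ at any time, where $0<\beta\le b_j\le1$. This is the model of \cite{GGY} after normalization. All parameters may depend on $t$, which we omit from the notation.

The initial proportions $x=(x_s)$ are part of the instance. A size $N$ is \emph{admissible} if $Nx$ is integral. The admissible sizes are the multiples of some $n_0$. Heterogeneous arms are obtained by taking the disjoint union of their state spaces, and a larger population then consists of several copies of each arm. Arms with independent random types are obtained by drawing the type in a first step. Both constructions enlarge $d$, which does not enter our bounds.

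\subsection{The relaxed problem and the gap}

A \emph{flow of mass $\nu$} is a vector $y=(y_{s,a}(t))\ge0$ such that
\begin{equation}\label{eq:flow}
\sum_a y_{s,a}(0)=\nu x_s,\qquad \sum_a y_{s,a}(t+1)=\sum_{s',a}y_{s',a}(t)P^a_{s',s}.
\end{equation}
It is the expected occupation measure of the \emph{policy of $y$}, which plays $a$ in state $s$ at time $t$ with probability proportional to $y_{s,a}(t)$. Let $m=JT$. We write $Dy\in\R^m$ for the consumption of $y$ and $b\in\R^m$ for the budgets, both indexed by resource and time. The LP bound is
\[
\Vrel=\max\{r\cdot y:\ y\text{ a flow of mass }1,\ Dy\le b\}.
\]
If a policy $\pi$ earns $V^{(N)}_\pi$ per arm in expectation, its gap is $\Gap_\pi(N)=\Vrel-V_\pi^{(N)}\in[0,T]$. The smallest gap is $\Gopt(N)$. Running independent copies of a policy shows that
\begin{equation}\label{eq:copies}
\Gopt(kn)\le\Gopt(n)\quad\text{for every integer }k\ge1.
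\end{equation}

Let $\lambda\in\R^m_+$ be optimal multipliers of the budget constraints. Let $V_t(s)\in[0,T]$ be the optimal value of one arm with rewards $r^a_s-\lambda(t)\cdot D(s,a)$. By duality $\Vrel=\lambda\cdot b+x\cdot V_0$, so $\|\lambda\|_1\le T/\beta$. Put $\Lambda=2T/\beta$. The reduced costs
\begin{equation}\label{eq:reduced}
c_{s,a}(t)=V_t(s)-r^a_s+\lambda(t)\cdot D(s,a)-P^a_sV_{t+1}
\end{equation}
lie in $[0,\Lambda]$. The \emph{loss} of a flow $y$ and a slack vector $u\in\R^m_+$ is $\ell(y,u)=c\cdot y+\lambda\cdot u\ge0$. Summing \eqref{eq:reduced} against a flow of mass $\nu$ gives
\begin{equation}\label{eq:loss}
\nu\Vrel-r\cdot y=\ell(y,u)+\lambda\cdot(\nu b-Dy-u).
\end{equation}

\subsection*{Notation and Terminology Convention}
For a function $v$ on states, $P^a_sv$ and $\var^a_s(v)$ are its mean and variance under $P^a_{s,\cdot}$. Inequalities, absolute values and the parts $w_+,w_-$ of a vector are taken coordinatewise, and $\one$ is the all-ones vector. We put $m_t=J(T-t)$ and identify $\R^{m_t}$ with the vectors of $\R^m$ that vanish before time $t$. A \emph{pair} is a couple $(t,i)$ with $0\le t<T$ and $1\le i\le m_t$. There are $M=JT(T+1)/2$ pairs. In statements about running time, the data are rational, numbers of arms are written in binary, and the time of a randomized algorithm is its expected time.

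\section{The Cut-and-Update Policy for Weakly Coupled MDPs}\label{sec:policy}

\subsection{Why re-solving the plain LP is not enough}\label{sec:example}

Take $T=2$, two states, $x=(\frac12,\frac12)$ and one resource with $b=\frac12$. Nothing is consumed at time $0$. At that time action $0$ keeps the state, while action $1$ earns $\epsilon>0$ and redraws the state uniformly. At time $1$, action $1$ consumes one unit and earns $1$ in the first state. All other rewards are zero, so $\Vrel=\frac12+\epsilon$.

The LP redraws every arm. Hence LP-update has gap $\E(\frac12-\mathrm{Bin}(N,\frac12)/N)_+\ge1/(8\sqrt N)$. Redrawing no arm gives gap $\epsilon$ at every admissible size. For $\epsilon=1/N$, the bound \eqref{eq:main} is therefore $\widetilde O(1/N)$, and LP-update misses it by a factor of nearly $\sqrt N$.

A good plan should only create noise that can be corrected cheaply. This requirement is circular, because the plans used for corrections create noise as well. We resolve the circularity by iteration.

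\subsection{Plans, corrections and variance cuts}\label{sec:cuts}

Fix an admissible $N$ and $\theta\in(0,1]$. The policy uses the parameters
\begin{gather}
I=\lceil M\log_2(3N)\rceil+1,\quad p=\frac{\theta^2}{64\cdot1024^T(MI+1)},\quad H=\frac{27\,T^23^T}{p},\quad R=400H^2,\label{eq:R}\\
\chi=\lceil\log_2(5mMN)\rceil,\qquad B_0=(500\,m^2M/\theta)^2R^3\chi.\label{eq:B0}
\end{gather}
Let $\nu$ be the largest admissible size that is at most $N/B_0$. If there is none, our theorems are vacuous. We view the population as $B=N/\nu$ blocks of $\nu$ arms. The number $B$ need not be an integer, and $B_0\le B<2B_0$.

A \emph{plan} is a couple $z=(y,u)$, where $y$ is a flow of mass $\nu$ and $u\in[0,\nu]^m$. Let $\cD$ be the polytope of plans. Given a guess $\Gamma\ge\Lambda$ of the optimal loss of a block, and a list $\cQ$ of linear functions of $y$, we set
\begin{equation}\label{eq:Psi}
\Psi(z)=\max\Big\{\|Dy+u-\nu b\|_\infty,\ \frac{\ell(z)}{\Gamma},\ \max_{q\in\cQ}q(y)\Big\},\qquad \cZ=\{z\in\cD:\Psi(z)\le R\}.
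\end{equation}
The plans in $\cZ$ are nearly feasible, have a moderate loss, and satisfy the cuts in $\cQ$.

A \emph{correction at time $t$} of a plan $(y,u)$ is a couple $(h,k)$ that vanishes before time $t$, such that $h$ satisfies \eqref{eq:flow} with $\nu=0$, and
\[
|h|\le y,\qquad |k|\le u+\one.
\]
Then $y+h$ and $y-h$ are flows that agree before $t$, so the choice between them can wait until $t$. The changes of consumption that corrections can absorb form the set
\[
F_t(\cZ)=\{Dh+k:\ (h,k)\text{ is a correction at time $t$ of some }z\in\cZ\}\subset\R^{m_t}.
\]
If $\cZ\ne\emptyset$, this is a symmetric polytope with $[-1,1]^{m_t}\subset F_t(\cZ)\subset[-3\nu,3\nu]^{m_t}$. Linear optimization over it is an LP.

For $w\in\R^{m_t}$ and a \emph{potential} $v=(v_\tau(s))_{t\le\tau\le T}$ with $v_T=0$, define
\begin{equation}\label{eq:g}
\delta_{s,a}(\tau)=w(\tau)\cdot D(s,a)+P^a_sv_{\tau+1}-v_\tau(s),\qquad
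g(z)=\sum_{\tau\ge t}\sum_{s,a}y_{s,a}(\tau)|\delta_{s,a}(\tau)|+|w|\cdot u.
\end{equation}
The next lemma says that if there is little room for correction in direction $w$, then a single potential predicts the future consumption in that direction under \emph{all} plans of $\cZ$.

\begin{lem}\label{lem:potential}
Assume that $\cZ\neq\emptyset$ and $w\cdot f\le2$ for all $f\in F_t(\cZ)$. Then $\|w\|_1\le2$, and one can compute in polynomial time a potential $v$ such that $g\le2$ on $\cZ$. Moreover, all the numbers $v_\tau(s)$ and $w(\tau)\cdot D(s,a)+P^a_sv_{\tau+1}$ lie in $[-\|w_-\|_1,\|w_+\|_1]$.
\end{lem}

\begin{proof}
Consider the LP that maximizes $w\cdot(Dh+k)$ over $z\in\cZ$ and its corrections. Dualize the flow equations on $h$ with multipliers $v$. The Lagrangian is $\sum h_{s,a}(\tau)\delta_{s,a}(\tau)+w\cdot k$. Its maximum over $|h|\le y$ and $|k|\le u+\one$ is $g(z)+\|w\|_1$. By strong duality, optimal multipliers satisfy $\max_{\cZ}g+\|w\|_1\le2$.

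Now, for $\tau=T-1,\dots,t$, move each $v_\tau(s)$ to the nearest point of the interval spanned by the numbers $w(\tau)\cdot D(s,a)+P^a_sv_{\tau+1}$ as $a$ varies. A move of length $e$ lowers the terms of $g$ at time $\tau$ by $e\sum_ay_{s,a}(\tau)$. By \eqref{eq:flow}, it raises the terms at time $\tau-1$ by at most the same amount. Hence $g$ does not increase on any plan. The range of $v$ follows by backward induction.
\end{proof}

In particular $|\delta|\le2$ and $\var^a_s(v_t)\le1$. For $t\ge1$, the \emph{variance cut} of $v$ is the linear function
\begin{equation}\label{eq:cut}
q(y)=\sum_{s,a}y_{s,a}(t-1)\,\frac{\lfloor\nu\var^a_s(v_t)\rfloor}{\nu}.
\end{equation}
It measures the noise that $y$ creates in direction $w$ just before time $t$. The rounding keeps the bit size bounded and changes $q$ by at most $1$.

\subsection{The planning phase}

A \emph{spanner} of $F_t(\cZ)$ is a basis $f^1,\dots,f^{m_t}\in F_t(\cZ)$ whose dual basis $w^1,\dots,w^{m_t}$ satisfies $w^i\cdot f\le2$ for all $i$ and all $f\in F_t(\cZ)$.

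\begin{algo}[Planning with guess $\Gamma$]\label{algo:plan}
Start with $\cQ=\emptyset$, and abort if $\cZ$ is ever empty. Repeat the following round.
\begin{enumerate}
\item For each $t$, compute a spanner $(f^{t,i})_i$ of $F_t(\cZ)$ and its dual basis $(w^{t,i})_i$. For each pair, compute the potential $v^{t,i}$ that Lemma~\ref{lem:potential} associates with $w^{t,i}$.
\item Add to $\cQ$ the variance cuts of all $v^{t,i}$ with $t\ge1$, and update $\cZ$.
\item Stop if $f^{t,i}/(2m)\in F_t(\cZ)$ for all pairs.
\end{enumerate}
Return $\Delta=\min_{\cZ}\ell$ and a minimizer $z^\circ=(y^\circ,u^\circ)$. For each pair, also return a plan $z^{t,i}=(y^{t,i},u^{t,i})\in\cZ$ and a correction $(h^{t,i},k^{t,i})$ of it at time $t$ such that $Dh^{t,i}+k^{t,i}=f^{t,i}/(2m)$.
\end{algo}

\begin{prop}\label{prop:stop}
Algorithm~\ref{algo:plan} performs at most $I$ rounds and runs in polynomial time.
\end{prop}

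The cuts are not valid inequalities in the usual sense: the mean trajectory of an optimal policy may violate them, because of rare events. The core of the paper is that they nevertheless cost almost nothing.

\begin{prop}\label{prop:valid}
Let $n\le\nu$ be admissible and let $G=\nu\,\Gopt(n)$. If $\Gamma\ge\max(G,\Lambda)$, then Algorithm~\ref{algo:plan} does not abort, and $\Delta\le(1+\theta/3)G+T\Lambda$.
\end{prop}

\subsection{The online phase}

Take an output of Algorithm~\ref{algo:plan} and set
\[
L=\lceil40m^2\sqrt{BR\chi}\,\rceil,\qquad \varepsilon=\frac{4R}{\beta\nu}.
\]
Since $L\le41m^2\sqrt{BR\chi}$ and $B\ge B_0$, we have
\begin{equation}\label{eq:small}
3LMR\le\theta B/4.
\end{equation}
If $\varepsilon>1$, all arms stay passive. Otherwise we split the arms into groups, each with initial distribution $x$. Every arm has two \emph{options} $+$ and $-$, which are single-arm policies. It also has a \emph{weight} and a \emph{release time}.
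\begin{itemize}
\item The \emph{reserve} $(t,i)$ has $L\nu$ arms. Their options are the policies of $y^{t,i}\pm h^{t,i}$. Their initial weight is $\frac12$ and they are released at time $t$.
\item The \emph{main group} has the other $(B-LM)\nu$ arms. Option $+$ is the policy of $y^\circ$, and option $-$ is always passive. Their initial weight is $1-\varepsilon$ and they are released at time $0$.
\end{itemize}
The two options of an arm coincide before its release. The \emph{forecast} of an option is the conditional expectation of the arm's consumption vector in $[0,1]^m$ and of its total reward, past and future, under that option. The forecast of an arm of weight $\omega$ is $\omega$ times the forecast of $+$ plus $1-\omega$ times the forecast of $-$. For $-1\le t<T$, define the reduced budget
\begin{equation}\label{eq:cap}
\bar b_t=Nb-L\sum_{\tau>t}\sum_i(u^{\tau,i}+\one)-m(T-t)\one\in\R^m.
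\end{equation}

\begin{algo}[Online re-solving]\label{algo:online}
For $t=0,\dots,T-1$:
\begin{enumerate}
\item Each arm draws an action from the policy that it currently follows. An arm released at time $t$ draws one action for each option. Update the forecasts, given these draws.
\item Choose weights in $[0,1]$ for the arms released at time $t$. Maximize the total forecast reward, subject to the total forecast consumption being at most $\bar b_t$. If this LP is infeasible, keep all arms passive until the end.
\item Round these weights to $0$ or $1$. A released arm follows $+$ from now on if its weight is $1$, and $-$ otherwise. Apply the drawn actions.
\end{enumerate}
\end{algo}

In Step 2, arms with the same group, state and drawn actions share one variable, the sum of their weights. At a vertex, at most $m$ variables lie strictly between their bounds, and we round these down. This changes each coordinate of the forecast consumption by at most $m$, and the forecast reward by at most $mT$. The forecast consumption is then at most $\bar b_t+m\one\le Nb$. Its coordinates at time $t$ are the actual consumption, so the policy is feasible. Step 1 needs polynomially many binomial draws, each of which takes polynomial time \cite{FT}.

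\begin{prop}\label{prop:online}
For every output of Algorithm~\ref{algo:plan}, the gap of Algorithm~\ref{algo:online} is at most
\[
U=\frac{\Delta+\theta\Gamma/4+6R\Lambda}{\nu}.
\]
\end{prop}

The \emph{cut-and-update policy} runs Algorithm~\ref{algo:plan} for $\Gamma=\Lambda,2\Lambda,4\Lambda,\dots$, up to the first value that is at least $\nu T$. It keeps the output with the smallest $U$ and applies Algorithm~\ref{algo:online}. We denote its gap by $\Gcut(N)$.

\subsection{Performance guarantees: general case}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Take any instance, any admissible $N$ and any $\theta\in(0,1]$, and let
\[
K=\big(2^TJ\log_2(2N)/\theta\big)^C.
\]
The cut-and-update policy runs in polynomial time, and for every admissible $n\le N/K$,
\[
\Gcut(N)\le U\le(1+\theta)\,\Gopt(n)+\frac{K}{\beta N}.
\]
\end{thm}

\begin{proof}
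Propositions~\ref{prop:stop}, \ref{prop:valid} and \ref{prop:online} are proved in Appendices~\ref{app:stop}, \ref{app:valid} and \ref{app:online}. By \eqref{eq:R} and \eqref{eq:B0}, we can choose $C$ so that $K\ge4T(6R+T+1)B_0$. Then $n\le N/B_0$, hence $n\le\nu$.

Let $G=\nu\,\Gopt(n)\le\nu T$. The smallest guess $\Gamma\ge G$ satisfies $\Gamma\le2G+\Lambda$. By Proposition~\ref{prop:valid}, it produces an output with
\[
\nu U\le(1+\theta/3)G+T\Lambda+\theta G/2+\Lambda+6R\Lambda\le(1+\theta)G+(6R+T+1)\Lambda.
\]
The retained output has no larger $U$. We conclude with Proposition~\ref{prop:online}, $\Lambda=2T/\beta$ and $\nu>N/(2B_0)$.
\end{proof}

The policy does not depend on $n$. The number $U$ is computed before the process starts, and it certifies both inequalities. A small $U$ shows that the policy is nearly optimal. A large $U$ shows that \emph{no} policy with at most $N/K$ arms comes close to the LP bound.

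Theorem~\ref{thm:main} also has consequences in which the population is the same on both sides.

\begin{cor}\label{cor:same}
Take $\theta=1$.
\begin{enumerate}
\item[(i)] If $\Gopt(n)\le An^{-\alpha}$ for all admissible $n$, where $0<\alpha\le1$, then $\Gcut(N)\le2A(2K/N)^\alpha+K/(\beta N)$ whenever $N\ge Kn_0$.
\item[(ii)] Let $N_i=n_0K^i$ for $0\le i\le j$, where the integer $K$ is at least the factor of Theorem~\ref{thm:main} for the size $N_j$. Then the geometric mean over $1\le i\le j$ of the ratios
\[
\frac{\Gcut(N_i)}{\Gopt(N_i)+1/(\beta N_i)}
\]
is at most $2K(2Tn_0)^{1/j}$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), use the largest admissible $n\le N/K$, which exceeds $N/(2K)$. For (ii), call the denominator $\gamma_i$. Theorem~\ref{thm:main} bounds the $i$-th ratio by $2\gamma_{i-1}/\gamma_i$. The product telescopes, and $\gamma_0/\gamma_j\le2TN_j$.
\end{proof}

\section{Dependence on the Horizon}\label{sec:horizon}

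The factor $2^T$ has a concrete origin. A policy can use the noise of the arms as a source of fair bets. By raising the stakes over successive steps, it can move a difficulty into an event of probability $2^{-\Theta(T)}$. The factor disappears when the policy has little control over the amount of noise. In general, such bets make the problem hard.

\subsection{Comparable transitions}

\begin{defi}
Let $\kappa\in(0,1]$. An instance has \emph{$\kappa$-comparable transitions} if $P^a_{s,\cdot}\ge\kappa P^{a'}_{s',\cdot}$ for all actions $a,a'$, whenever $s$ and $s'$ can be reached at the same time from the same initial state.
\end{defi}

This holds, for example, if for each type of arm the smallest transition probability is at least $\kappa$ times the largest. It does not exclude degeneracy.

\begin{thm}\label{thm:poly}
For instances with $\kappa$-comparable transitions, run the policy with $R=81/\kappa$ in place of the value in \eqref{eq:R}. Then Theorem~\ref{thm:main} holds with $K=\big(2TJ\log_2(2N)/(\kappa\theta)\big)^C$.
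\end{thm}

\begin{proof}
The proofs of Propositions~\ref{prop:stop} and \ref{prop:online} work for any $R\ge1$. Appendix~\ref{app:valid} shows that Proposition~\ref{prop:valid} holds for these instances with $R=81/\kappa$. The proof of Theorem~\ref{thm:main} then applies.
\end{proof}

\subsection{A computational lower bound}

\begin{thm}\label{thm:hard}
Suppose that a polynomial-time algorithm, given an instance and an admissible $n$, computes an integer $K\le2^{T^{1/9}}$ and runs a possibly randomized policy $\pi$ on $Kn$ arms such that
\[
\Gap_\pi(Kn)\le2^{T^{1/9}}\Big(\Gopt(n)+\frac1n\Big).
\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for instances with two actions, $\beta=\frac12$, and $d,J,\log n=O(T)$.
\end{thm}

The proof is in Appendix~\ref{app:hard}. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The case $K=1$ then shows that, at equal populations, no efficient policy approximates $\Gopt(n)+1/n$ within a polynomial factor. The general case shows that the factor in Theorem~\ref{thm:main} cannot be made polynomial in $T$, $J$, $d$ and $\log N$.

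\section{Conclusion, Discussions and Future Works}\label{sec:conclusion}

Once the LP is strengthened with variance cuts, re-solving matches the gap of the optimal policy on every instance. The price is a factor in the population size, and an additive term of the same order over $N$, that do not depend on the dynamics. Some questions remain.
\begin{enumerate}
\item Our constants are very large, and we make no claim about the practical performance of the policy as stated. For a fixed non-degenerate instance, our bound is also weaker than the $O(1/N)$ of \cite{GGY} by logarithmic factors.
\item As a function of the horizon, the best factor $K$ lies between $2^{T^{1/9}}$ and $2^{O(T)}$. For fixed $T$ and $J$, we do not know whether the change of population is needed.
\item We use the passive action to create slack, so budgets that must be met with equality are not covered. An average-reward version would need a different treatment of rare events.
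\end{enumerate}

\appendix
\section{Proof of the Technical Results}\label{sec:proofs}

\subsection{Termination of the planning phase}\label{app:stop}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Consider a round that neither stops nor aborts. For some $t$, the sets $F\supset F'$ given by $F_t(\cZ)$ before and after the round admit a point $f\in F$ with $f/(2m)\notin F'$. By separation and symmetry, there is a unit vector $e$ such that $|e\cdot f'|\le e\cdot f/(2m)$ for all $f'\in F'$.

Let $A$ be the $(m_t-1)$-dimensional volume of $F'\cap e^\perp$. By the Brunn--Minkowski inequality, a central section of a symmetric convex body is at least as large as any parallel section. Hence $\vol F'\le A\,(e\cdot f)/m$. The set $F$ contains the two cones with base $F'\cap e^\perp$ and apexes $\pm f$. Hence $\vol F\ge2A\,(e\cdot f)/m_t\ge2\vol F'$.

So the round at least halves $\prod_t\vol F_t(\cZ)$. This product lies between $2^M$ and $(6\nu)^M$, and there are at most $I$ rounds.

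A spanner is computed as in \cite{AK}. Start from the unit vectors. While $\max_{F_t(\cZ)}w^i\cdot f>2$ for some $i$, replace $f^i$ by a maximizer that comes from a vertex of the LP. Each replacement doubles the absolute value of the determinant, which never exceeds $(3\nu m)^m$. The cut coefficients are multiples of $1/\nu$ in $[0,1]$. Thus all the LPs have polynomial bit size, uniformly over the rounds.
\end{proof}

\subsection{Three martingale lemmas}

Let $(\cF_t)_{0\le t\le T}$ be a filtration on a finite probability space, with $\cF_0$ trivial. A \emph{$\rho$-martingale} is an adapted process $X$ such that, given $\cF_t$, the increment $X_{t+1}-X_t$ is a sum of independent centered variables bounded by $\rho$ in absolute value. We write $\sigma_t^2$ for the conditional variance of this increment. The number of summands is arbitrary.

\begin{lem}\label{lem:moment}
Let $\xi$ be a sum of independent centered variables bounded by $\rho$. Let $\sigma^2=\E\xi^2$ and $\mu=\E|\xi|$. Then $\sigma^2\le3\mu^2+\rho\mu$ and $\sigma\le2\mu+\rho/4$.
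\end{lem}

\begin{proof}
We have $\E\xi^4\le3\sigma^4+\rho^2\sigma^2$, and H\"older's inequality gives $\sigma^6\le\mu^2\E\xi^4$. Hence $\sigma^4\le3\mu^2\sigma^2+\rho^2\mu^2$, which is impossible if $\sigma^2>3\mu^2+\rho\mu$. The second bound follows from the first.
\end{proof}

For an event $\cB\in\cF_T$ with $\PP(\cB)<64^{-T}$, define the decreasing sequence of events
\[
E_t=E_t(\cB)=\{\PP(\cB\mid\cF_\tau)<64^{\tau-T}\text{ for all }\tau\le t\}.
\]
The event $E_0$ is certain, $E_T$ is disjoint from $\cB$, and the $E_t$ shrink when $\cB$ grows. The inequalities of Markov and Doob give
\begin{equation}\label{eq:good}
\PP(E_{t+1}^c\mid\cF_t)\le\tfrac1{64}\ \text{ on }E_t,\qquad \PP(E_T^c)\le64^T\,\PP(\cB).
\end{equation}
The next lemma holds everywhere on $E_t$, with no further exceptional event. This is why the factor $64^T$ is paid once, and not once per cut.

\begin{lem}\label{lem:tame}
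Let $(X_t)_{t_0\le t\le T}$ be a $\rho$-martingale with $X_T\ge0$ on $E_T$. For $t_0\le t<T$, we have on $E_t$
\[
X_t\ge-\rho T,\qquad\sigma_t\le8(X_t+\rho T)+\rho.
\]
If $t_0=0$, then also $\E[X_T\one_{E_T}]\le3^T\big(X_0+\rho(T+1)\big)$.
\end{lem}

\begin{proof}
Let $\widetilde X_t=X_t+\rho(T-t)$. We show by backward induction that $\widetilde X_t\ge0$ on $E_t$. Condition on $\cF_t$ within $E_t$, and write $\widetilde X_{t+1}=a+\xi$ with $a=\widetilde X_t-\rho$.

On $E_{t+1}$ we have $\xi_-\le a_+$. By \eqref{eq:good} and Cauchy--Schwarz, $\mu/2=\E\xi_-\le a_++\sigma_t/8$. Lemma~\ref{lem:moment} then gives $\sigma_t\le8a_++\rho/2$. If $a<-\rho$, then $\sigma_t\le\rho/2$ and $\PP(\xi>\rho)\ge63/64$, which contradicts Chebyshev's inequality. So $\widetilde X_t\ge0$ and $a_+\le\widetilde X_t$. This proves the first two claims.

Finally, on $E_t$,
\[
\E[\widetilde X_{t+1}\one_{E_{t+1}}\mid\cF_t]\le a_++\mu/2\le2a_++\sigma_t/8\le3\widetilde X_t+\rho.
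\]
Iterating gives $\E[X_T\one_{E_T}]\le3^T(\widetilde X_0+\rho/2)$.
\end{proof}

The last lemma limits how much of its value a martingale can move into a rare event.

\begin{lem}\label{lem:gamble}
Let $X$ be a $\rho$-martingale with $X_0\ge0$. For every event $E$,
\[
\E[(X_T)_+\one_E]\ge X_0-4^T(X_0+\rho)\sqrt{\PP(E^c)}.
\]
\end{lem}

\begin{proof}
We build a martingale $Y$ with $Y_0=X_0$ and $0\le Y_t\le(X_t)_+$. If $Y_t=0$, let $Y_{t+1}=0$. Otherwise, with $\xi=X_{t+1}-X_t$, let
\[
Y_{t+1}=\frac{Y_t}{e}(Y_t+\xi)_+,\qquad e=\E[(Y_t+\xi)_+\mid\cF_t]\ge\max(Y_t,\mu/2).
\]
Since $Y_t\le e$ and $Y_t\le X_t$, we have $Y_{t+1}\le(X_{t+1})_+$. By Lemma~\ref{lem:moment},
\[
\E[Y_{t+1}^2\mid\cF_t]\le\frac{Y_t^2(Y_t^2+\sigma_t^2)}{e^2}\le\frac{Y_t^2(13e^2+2\rho e)}{e^2}\le13Y_t^2+2\rho Y_t.
\]
Hence $\E(Y_{t+1}+\rho)^2\le16\,\E(Y_t+\rho)^2$, and $\E Y_T^2\le16^T(X_0+\rho)^2$. Apply Cauchy--Schwarz to $\E[Y_T\one_E]=X_0-\E[Y_T\one_{E^c}]$.
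\end{proof}

\subsection{The cuts cost almost nothing}\label{app:valid}

Let $n'$ be the largest multiple of $n$ that is at most $\nu$, and let $\eta=\nu/n'\in[1,2)$. Run a deterministic optimal policy on $n'$ arms. Arm $\iota$ has state $s_\iota(t)$ and action $a_\iota(t)$, and $\cF_t$ is generated by the states up to time $t$. Let $Y_{s,a}(t)$ be $\eta$ times the number of arms in $(s,a)$ at time $t$, and let $Z=(Y,\nu b-DY)$.

The slack part of $Z$ lies in $[0,\nu]^m$. The vector $Y$ is in general not a flow, but $\E Z\in\cD$. By \eqref{eq:loss} and \eqref{eq:copies},
\begin{equation}\label{eq:EZ}
\E\,\ell(Z)=\nu\,\Gopt(n')\le G.
\end{equation}
We evaluate $\ell$, $\Psi$, $g$ and $q$ at $Z$ by the same formulas as on plans. The function $\Psi$ is a maximum of affine functions whose coefficients on $y$ lie in $[-1,1]$. The next lemma transfers inequalities from plans to sample paths.

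\begin{lem}\label{lem:linear}
Let $\varphi$ be a maximum of finitely many affine functions of $(y,u)$ whose coefficients on $y$ lie in $[-A,A]$. There is a $4TA$-martingale $W$ with $W_0=0$ such that $\varphi(Z)\ge\min_{\cD}\varphi+W_T$.
\end{lem}

\begin{proof}
By the minimax theorem, a convex combination of the affine pieces has the same minimum on $\cD$ as $\varphi$. Write it as $\gamma\cdot y+\psi(u)$, with $\psi$ affine. It is at most $\varphi$ everywhere.

Let $\phi_t(s)\in[-TA,TA]$ be the minimal expected cost of one arm from time $t$ on, for the costs $\gamma$. Then $\min_{\cD}\varphi=\nu x\cdot\phi_0+\min_{[0,\nu]^m}\psi$, and $\gamma_{s,a}(t)\ge\phi_t(s)-P^a_s\phi_{t+1}$. Summing this inequality along each trajectory gives $\gamma\cdot Y\ge\nu x\cdot\phi_0+W_T$, where
\[
W_{t+1}-W_t=\eta\sum_\iota\big(\phi_{t+1}(s_\iota(t+1))-P^{a_\iota(t)}_{s_\iota(t)}\phi_{t+1}\big).\qedhere
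\]
\end{proof}

We need one more identity. Fix a pair with $t\ge1$, and let $w$, $v$, $g$ and $q$ be the associated objects. Define $(X_\tau)_{t-1\le\tau\le T}$ by
\[
X_{t-1}=\eta\sum_\iota P^{a_\iota(t-1)}_{s_\iota(t-1)}v_t-\nu\,w\cdot b,\qquad
X_{\tau+1}-X_\tau=\eta\sum_\iota\big(v_{\tau+1}(s_\iota(\tau+1))-P^{a_\iota(\tau)}_{s_\iota(\tau)}v_{\tau+1}\big).
\]
By Lemma~\ref{lem:potential}, this is a $4$-martingale. Summing the definition of $\delta$ along each trajectory gives
\[
X_T=w\cdot(DY-\nu b)-\sum_{\tau\ge t}\sum_{s,a}Y_{s,a}(\tau)\delta_{s,a}(\tau).
\]
Using also $\eta\le\eta^2$, we obtain
\begin{equation}\label{eq:key}
|X_T|\le g(Z),\qquad q(Y)\le\sigma_{t-1}^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
We show by induction on $j$ that after $j$ rounds there is an event $\cB$ such that
\begin{equation}\label{eq:invariant}
\PP(\cB)\le(1+Mj)p,\qquad\Psi(Z)\le R/4\ \text{ on }E_T(\cB).
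\end{equation}
Since $j\le I$, we always have $\PP(\cB)<64^{-T}$. For $j=0$, take $\cB=\{\ell(Z)>\Gamma/p\}$ and use \eqref{eq:EZ} and $1/p\le R/4$. Assume now that \eqref{eq:invariant} holds.

\emph{Step 1: some plan $z_0$ has $\Psi(z_0)\le R/2$.} Apply Lemma~\ref{lem:linear} to $\Psi$. The $4T$-martingale $R/4-\min_{\cD}\Psi-W_t$ is nonnegative at time $T$ on $E_T$. By Lemma~\ref{lem:tame}, $\min_{\cD}\Psi\le R/4+4T^2\le R/2$. In particular $\cZ\neq\emptyset$, so the algorithm does not abort.

\emph{Step 2: each function $g$ of the next round is small on most sample paths.} We first claim that $g\le2+4\Psi/R$ on $\cD$. This is clear on $\cZ$. If $\Psi(z)>R$, let $\alpha=R/(2\Psi(z))$. By convexity, $(1-\alpha)z_0+\alpha z\in\cZ$. As $g$ is linear and nonnegative, $\alpha g(z)\le2$, which proves the claim.

Apply Lemma~\ref{lem:linear} to $\varphi=2+4\Psi/R-g$, with $A=3$. We obtain a $12T$-martingale $W$ such that $0\le g(Z)\le3-W_T$ on $E_T$. Lemma~\ref{lem:tame} gives
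\[
\E[g(Z)\one_{E_T}]\le3^T\big(3+12T(T+1)\big)\le pH.
\]
So $E_T\cap\{g(Z)>H\}$ has probability at most $p$. Let $\cB'$ be the union of $\cB$ and of these $M$ events. On $E_T(\cB')\subset E_T(\cB)$, we have $g(Z)\le H$ for every pair.

\emph{Step 3: the new cuts hold on $E_T(\cB')$.} By \eqref{eq:key}, both $H+X_T$ and $H-X_T$ are nonnegative on $E_T(\cB')$. Apply Lemma~\ref{lem:tame} to both, with $t_0=t-1$, and keep the better bound. On $E_{t-1}(\cB')$, this gives $\sigma_{t-1}\le8(H+4T)+4\le10H$. Hence $q(Y)\le100H^2=R/4$. This proves \eqref{eq:invariant} for $j+1$.

\emph{Step 4: the bound on $\Delta$.} Take the final $\Psi$ and $\cB$. The function
\[
\varphi=\ell+\frac{2\Delta}{R}\Big(\Psi-\frac R2\Big)_+
\]
is at least $\Delta$ on $\cD$: use the first term on $\cZ$ and the second outside $\cZ$. Lemma~\ref{lem:linear} gives a $\rho$-martingale $W$ with $\rho=4T(\Lambda+2\Delta/R)\le4T\Lambda+\Delta$. On $E_T$ we have $\ell(Z)=\varphi(Z)$, and therefore $\ell(Z)\ge(\Delta+W_T)_+$.

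By \eqref{eq:good} and \eqref{eq:R}, $4^T\sqrt{\PP(E_T^c)}\le\theta/8$. Lemma~\ref{lem:gamble} and \eqref{eq:EZ} now yield
\[
G\ge\Delta-\frac\theta8(2\Delta+4T\Lambda).
\]
Thus $\Delta\le(G+T\Lambda/2)/(1-\theta/4)\le(1+\theta/3)G+T\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid} for $\kappa$-comparable transitions and $R=81/\kappa$]
By \eqref{eq:EZ}, $\E Z$ belongs to the initial set $\cZ$. In the first round we therefore have $\E\,g(Z)=g(\E Z)\le2$. By \eqref{eq:key} and the martingale property, $\E|X_t-X_{t-1}|\le4$. Lemma~\ref{lem:moment} gives $\E\sigma_{t-1}\le9$. Fix a history on which $\sigma_{t-1}^2\le81$.

Any flow $y$ of mass $\nu$ is $\eta$ times the sum over $\iota$ of the occupation measures of its policy started from $s_\iota(0)$. If two laws satisfy $P\ge\kappa P'$, then $\var_P\ge\kappa\var_{P'}$. Hence
\[
q(y)\le\frac\eta\kappa\sum_\iota\var^{a_\iota(t-1)}_{s_\iota(t-1)}(v_t)\le\frac{\sigma_{t-1}^2}{\kappa}\le R.
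\]
The cuts do not change $\cZ$. The algorithm stops after one round, with $\Delta\le\ell(\E Z)\le G$.
\end{proof}

\subsection{Analysis of the online phase}\label{app:online}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
If $\varepsilon>1$, then $U\ge6R\Lambda/\nu\ge T$ and there is nothing to prove. Assume $\varepsilon\le1$.

Generate in advance two trajectories for each arm, one per option. They coincide up to and including the state at the release time, and are conditionally independent afterwards. Different arms are independent. The real arm follows the trajectory of the chosen option. In this proof, $\cF_t$ is generated by the states and actions of all these trajectories up to time $t$, and $\cF_{-1}$ is trivial.

The forecasts $C^\pm_\iota(t)\in[0,1]^m$ of consumption and $\Phi^\pm_\iota(t)\in[0,T]$ of reward are martingales. Let $C(t)$ and $\Phi(t)$ be the total forecasts after the decision at time $t$. We use the initial weights for $t=-1$, and we freeze the weights if an LP is infeasible. Let $\xi(t)\in\R^{m_t}$ and $\zeta(t)$ be the changes of these two totals from $t-1$ to $t$, computed with the weights of time $t-1$. They have mean zero. Finally, let
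\[
\hat f^{t,i}=\frac12\sum_{\iota\in\text{reserve }(t,i)}\big(C^+_\iota(t)-C^-_\iota(t)\big)+Lk^{t,i}\in\R^{m_t}.
\]
Its mean is $L(Dh^{t,i}+k^{t,i})=Lf^{t,i}/(2m)$.

\emph{Step 1: concentration.} Let $\varrho=L/(4m^2)$, so that $10\sqrt{BR\chi}\le\varrho\le B$. We claim that with probability at least $1-1/N$,
\begin{equation}\label{eq:conc}
|w^{t,j}\cdot\xi(t)|\le\varrho\quad\text{and}\quad|w^{t,j}\cdot(\hat f^{t,i}-\E\hat f^{t,i})|\le\varrho\qquad\text{for all }t,i,j.
\end{equation}
Fix $w=w^{t,j}$ and $v=v^{t,j}$. The passive option of the main group consumes nothing, and we omit it from all sums over options $o$. Let $e^o_\iota=w\cdot C^o_\iota(t)-v_t(s^o_\iota(t))$. By Lemma~\ref{lem:potential}, $|e^o_\iota|\le2$. By \eqref{eq:g}, $e^o_\iota$ is the conditional expectation of the sum of the $\delta$'s along the trajectory from time $t$ on.

The expected occupation measures of all these trajectories add up to $(B-LM)y^\circ+2L\sum_{\tau,i}y^{\tau,i}$. The coefficients sum to at most $2B$. The plans belong to the final $\cZ$, on which $g\le2$ and $q\le R$. Therefore
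\begin{equation}\label{eq:sums}
\sum_{\iota,o}\E(e^o_\iota)^2\le2\sum_{\iota,o}\E|e^o_\iota|\le8B,\qquad
\sum_{\iota,o}\E\var\big(v_t(s^o_\iota(t))\mid\cF_{t-1}\big)\le2B(R+1).
\end{equation}
The second sum is zero for $t=0$.

In the reserve $(t,i)$, the two options have the same state at time $t$. So $w\cdot(\hat f^{t,i}-\E\hat f^{t,i})$ is the centered sum of the independent variables $(e^+_\iota-e^-_\iota)/2$. Its terms are bounded by $2$, and its variance is at most $4B$.

Given $\cF_{t-1}$, the variable $w\cdot\xi(t)$ is a sum of independent centered terms bounded by $2$. Whatever the weights, its conditional variance is at most
\[
\Sigma=\sum_{\iota,o}\var\big(w\cdot C^o_\iota(t)\mid\cF_{t-1}\big).
\]
This is a sum over $\iota$ of independent variables in $[0,2]$. By \eqref{eq:sums}, $\E\Sigma\le4B(R+1)+16B\le24BR$. The Chernoff bound gives $\PP(\Sigma>48BR)\le e^{-4BR}\le e^{-\chi}$.

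For a variance of at most $48BR$, Bernstein's inequality bounds the probability of a deviation larger than $\varrho$ by $2\exp(-\varrho^2/(100BR))\le2e^{-\chi}$. So \eqref{eq:conc} fails with probability at most $M(2m+3)e^{-\chi}\le1/N$.

\emph{Step 2: under \eqref{eq:conc}, every LP is feasible.} We show by induction that $C(t)\le\bar b_t+m\one$. Every plan of $\cZ$ has $Dy+u\le\nu b+R\one$. Hence
\[
C(-1)+L\sum_{t,i}(u^{t,i}+\one)+mT\one\le Nb+\big(BR+LM+mT-\varepsilon(B-LM)\nu\beta\big)\one.
\]
By \eqref{eq:small} and $mT\le2M$, we have $LM+mT\le B$ and $\varepsilon(B-LM)\nu\beta\ge2BR$. This settles the case $t=-1$.

At time $t$, the matrix $(w^{t,j}\cdot\hat f^{t,i})_{j,i}$ equals $L/(2m)$ times the identity, plus a matrix whose absolute row sums are at most $L/(4m)$. Its inverse has $\ell_\infty$ operator norm at most $4m/L$. So there are $\alpha_i\in[-1,1]$ with $\sum_i\alpha_i\hat f^{t,i}=-\xi(t)$.

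Give the weight $(1+\alpha_i)/2$ to the arms of the reserve $(t,i)$, and leave the other weights unchanged. The forecast consumption becomes
\[
C(t-1)+\xi(t)+\sum_i\alpha_i(\hat f^{t,i}-Lk^{t,i})\le\bar b_{t-1}+m\one+L\sum_i(u^{t,i}+\one)=\bar b_t.
\]
Thus the LP is feasible, and after rounding $C(t)\le\bar b_t+m\one$.

\emph{Step 3: the reward.} For an arm in a reserve released at time $t$, let $c^\pm_\iota\ge0$ be the conditional expectation, given $\cF_t$, of its reduced costs from time $t$ on. By \eqref{eq:reduced},
\[
\Phi^+_\iota(t)-\Phi^-_\iota(t)=\lambda\cdot\big(C^+_\iota(t)-C^-_\iota(t)\big)-(c^+_\iota-c^-_\iota).
\]
So the weights of Step 2 change the forecast reward by at least $-\lambda\cdot\xi(t)-\sum_i\Pi_{t,i}$, where
\[
\Pi_{t,i}=L\,\lambda\cdot(u^{t,i}+\one)+\frac12\sum_{\iota\in\text{reserve }(t,i)}(c^+_\iota+c^-_\iota)\ge0.
\]
We have $\E\Pi_{t,i}\le L(\ell(z^{t,i})+\Lambda)\le2LR\Gamma$. The optimum of the LP is at least as good as these weights, and rounding costs at most $mT$. Under \eqref{eq:conc}, the total reward equals $\Phi(T-1)$ and is at least
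\[
\Xi=\Phi(-1)+\sum_t\big(\zeta(t)-\lambda\cdot\xi(t)\big)-\sum_{t,i}\Pi_{t,i}-mT^2.
\]
The reward is always nonnegative, and always $\Xi\le NT+T(NT+NT/\beta)\le2NT\Lambda$. By Step 1, the expected reward is at least
\[
\E\Xi-2T\Lambda\ge\Phi(-1)-2LMR\Gamma-mT^2-2T\Lambda.
\]
By \eqref{eq:loss}, every plan of $\cZ$ has $r\cdot y\ge\nu\Vrel-\ell(z)-R\Lambda$. The passive option costs at most $\varepsilon NT=2BR\Lambda$. Therefore
\[
\Phi(-1)\ge N\Vrel-B\Delta-LMR\Gamma-3BR\Lambda.
\]
Since $mT^2+2T\Lambda\le3B\Lambda$, the total gap is at most $B\Delta+3LMR\Gamma+6BR\Lambda$. By \eqref{eq:small}, this is at most $NU$.
\end{proof}

\subsection{Proof of the lower bound}\label{app:hard}

We prove Theorem~\ref{thm:hard}. The notation of this subsection is local. It is coNP-complete to decide whether a formula in disjunctive normal form is a tautology. By padding, we assume that the formula has $k$ variables and at most $k$ terms, with $k$ large. Put $S=2^{16k^2}$ and $\alpha=4^{-k}$.

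\paragraph{The instance.}
Each time-step except the last is a \emph{round} and has its own family of arms. In that round, an arm of the family that takes action $1$ draws a fair sign and keeps it in its state. In all other cases the state does not change. Rounds have no reward and no consumption. The \emph{stake} of a round is the number of signs drawn, and its \emph{outcome} is their sum.

The rounds come in the following order. Family sizes are given for the system with $n$ arms, and are multiplied by $K$ in the system with $Kn$ arms.
\begin{itemize}
\item An opening round of size $S$, with stake $y_0$.
\item Levels $i=1,\dots,k$. For each of the two literals $l$ of variable $i$, there are $k^7$ betting rounds of size $S^2$, with total outcome $G_l$. They are followed by a test round of size $S$, with stake $a_l$ and outcome $g_l$. Let $y_i$ be the sum of the two test stakes of level $i$.
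\item For each term $c$, a round of size $S$, with stake $z_c$.
\end{itemize}
We add as many \emph{ballast} arms as there are arms in all the families. Let $V$ be the maximum of $0$ and of the following expressions, where $i$ is the level of $l$:
\begin{gather*}
S^{-7/8}(KS-y_0),\qquad \pm(a_l-\alpha y_{i-1}-G_l),\qquad \pm g_l-k^2S^{-1/2}a_l,\\
z_c-a_l\quad(l\in c),\qquad y_k/4-\sum_cz_c.
\end{gather*}
Each expression is a sum over the arms of a function $e(s)\in[-2,2]$ of the final state, with $e=0$ on the ballast. We create one resource per expression, with budget $\frac12$. At the last step, action $1$ earns $1$ and consumes $(2+e(s))/4$ of that resource. We have $T\le k^9$, hence $K\le2^k$, and $d,J,\log n=O(T)$.

If $u$ arms are passive at the last step, the constraints read $\sum_{\text{active}}e\le2u$. This forces $u\ge V/4$. Conversely, it suffices to make $\lceil V/2\rceil$ ballast arms passive. Let $u^*$ be the minimal value of $\E u$ with $n$ arms. Since $\Vrel\le1$, the assumed guarantee implies that under $\pi$
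\begin{equation}\label{eq:EV}
\E V\le4\,\E u\le4^{k+1}(u^*+1).
\end{equation}
Staking nothing shows that $u^*\le S^{1/8}$ for every formula.

\paragraph{Claim 1: for a tautology, $u^*\le k^2+2$.}
Here $K=1$. Stake $y_0=S$. For a literal $l$ of level $i$, let $\bar a$ be $\alpha y_{i-1}$ plus the outcomes of its betting rounds so far. While $2k^2<\bar a<S/4$, stake $\lfloor\bar a^2/k^4\rfloor$. Otherwise stake $0$.

Let $\xi$ be the outcome of such a bet divided by $\bar a$. Call $|\xi|>\frac12$ an accident. By Hoeffding's inequality, it has probability at most $2e^{-k^4/8}$. For $|\xi|\le\frac12$ we have $\sqrt{1+\xi}\le1+\xi/2-\xi^2/16$. Moreover, $\xi$ is symmetric and
\[
\E[\xi^2\one_{|\xi|\le1/2}]\ge\E\xi^2-4\,\E\xi^4\ge\frac{3}{4k^4}-\frac{12}{k^8}\ge\frac1{2k^4}.
\]
So, discarding accidents, each bet multiplies the expectation of $\sqrt{\bar a}$ by at most $1-1/(32k^4)$. The probability of still betting after $k^7$ rounds without accident is at most $\sqrt S\,e^{-k^3/32}$.

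In the remaining cases, $\bar a$ ends in $[0,2k^2]$ or in $[S/4,3S/8]$. In the first case we stake $a_l=0$. In the second we stake $a_l=\lceil\bar a\rceil$ and call $l$ \emph{alive}. This keeps $y_i\le S$. For an alive literal, $|g_l|>k^2S^{-1/2}a_l$ has probability at most $2e^{-k^4/8}$.

If $y_{i-1}=0$, then $y_i=0$. So if $y_k>0$, every level has an alive literal. Some term $c$ then consists of alive literals, because the formula is a tautology. We stake $z_c=S/4$ on it. All other term stakes are $0$. This gives $V\le2k^2$.

The exceptional events above have total probability $e^{-\Omega(k^3)}$. After one of them we stake nothing, and $V\le n=2^{O(k^2)}$. Hence $\E V\le2k^2+1$, which proves the claim.

\paragraph{Claim 2: otherwise, every policy has $\E[V\mid y_0\ge KS/2]>S^{1/4}$.}
Condition on $y_0\ge KS/2$, and suppose that $\E V\le S^{1/4}$. Fix a falsifying assignment. At level $i$, let $a_i$ be the test stake of the true literal and $a_i'$ that of the false one. Put $S'=S/(16k^4)$, and let $I_i$ be the indicator of the event $a_1',\dots,a_i'\le S'$.

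A sum of $a$ fair signs has mean absolute value at least $\sqrt a/2$. For $a\le S'$ we have $k^2S^{-1/2}a\le\sqrt a/4$. Hence $\E[\sqrt{a_l}\,\one_{a_l\le S'}]\le4\,\E V$, and so $\E[a_l\one_{a_l\le S'}]\le S^{3/4}$. Every term contains a false literal, so $y_k/4\le(k+1)V+k\sum_ia_i'$. Therefore
\begin{equation}\label{eq:upper}
\E[I_ky_k]\le2^{O(k)}S^{3/4}.
\end{equation}

Let $\bar a_i$ and $\bar a_i'$ be the values of $\alpha y_{i-1}+G_l$ for the two literals. Their bets take place in different rounds. Given the history before level $i$, the mean of $\bar a_i$ is thus $\alpha y_{i-1}$, and the mean of $\bar a_i\bar a_i'$ is $\alpha^2y_{i-1}^2$.

The variables $a_i,a_i',\bar a_i,\bar a_i'$ all have $L^4$ norm at most $2^{O(k)}S$, and $\|a_i-\bar a_i\|_{L^1}\le S^{1/4}$. The inequality $\|\cdot\|_{L^2}\le\|\cdot\|_{L^1}^{1/3}\|\cdot\|_{L^4}^{2/3}$ gives $\|a_i-\bar a_i\|_{L^2}\le2^{O(k)}S^{3/4}$, and likewise for $a_i'$. Hence $\E|a_ia_i'-\bar a_i\bar a_i'|\le2^{O(k)}S^{7/4}$. It follows that
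\begin{align*}
\E[I_iy_i]&\ge\E\big[I_{i-1}\,a_i(1-a_i'/S')\big]\\
&\ge\E\big[I_{i-1}\,\alpha y_{i-1}(1-\alpha y_{i-1}/S')\big]-2^{O(k)}S^{3/4}\\
&\ge\frac\alpha2\,\E[I_{i-1}y_{i-1}]-2^{O(k)}S^{3/4}.
\end{align*}
The last step uses $\alpha y_{i-1}\le2\alpha KS\le S'/2$. Iterating gives
\[
\E[I_ky_k]\ge2^{-2k^2-k-1}S-2^{O(k)}S^{3/4}.
\]
Since $S^{1/4}=2^{4k^2}$, this contradicts \eqref{eq:upper} for large $k$.

\paragraph{Conclusion.}
If $y_0<KS/2$, then $V\ge S^{1/8}/2$. For a tautology, Claim~1 and \eqref{eq:EV} therefore give $\PP(y_0<KS/2)\le2^{O(k)}S^{-1/8}$. For any other formula, Claim~2, \eqref{eq:EV} and $u^*\le S^{1/8}$ give $\PP(y_0\ge KS/2)\le2^{O(k)}S^{-1/8}$. The first decision of $\pi$ thus decides whether the formula is a tautology, with vanishing error. Hence $\mathrm{coNP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
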